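# The Value of Transient Traffic Information for Network Provisioning and Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the worst-case cost of provisioning a network whose routing cannot follow fast traffic fluctuations. Consider $L$ links, predetermined paths, independent Gaussian demands truncated at zero, and a fixed bound $\epsilon\le1/16$ on the probability that any link overflows. Compared with a controller that sees all volumes instantly, fixed split ratios lose a factor $\Theta(\sqrt{\log L})$. If each source reacts to its own volume only, the factor is $\Theta((\log L)^{1/3})$, and it is attained by a linear program with one rate threshold per source. We find the latter factor, up to an absolute constant, for every traffic law with a log-concave tail and mass at most $1/2$ at zero. For a single Gaussian scenario in which the path prices of each demand differ by a factor of at most $\tau\le\sqrt{\log L}$, the worst-case loss of fixed split ratios is $\Theta((\tau\log L)^{1/3})$, with no limit placed on the number of paths.**

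## I. Introduction

Backbone capacity is bought months ahead, routes are revised perhaps every hour, and traffic changes every second. Bi and Tang [1] model these three timescales in one stochastic optimization. They allow no control at the fastest one, because propagation and measurement delays prevent a controller from reacting in time. Their second-order cone program is within $O(\sqrt{\log L})$ of the best plan of this kind.

This leaves open what the absence of fast control costs. Moreover, one piece of transient information involves no propagation delay: a source knows its own sending rate. We ask how much of the loss this information can recover.

Two lines of earlier work are related. The first studies random demands. Hajiaghayi, Kim, Leighton and Räcke [2] introduced oblivious routings that depend on a commodity's own volume. For independent demands in an $n$-node directed graph, they proved an $O(\log^2n)$ competitive ratio and an $\Omega(\log n/\log\log n)$ lower bound, later extended to undirected graphs [3]. These bounds are worst-case over distributions, and their benchmark is the optimal congestion of the realized demands. Eberle et al. [4] obtain an $O(\log L/\log\log L)$ ratio when a route must be chosen before its volume is revealed.

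The second line studies uncertainty sets. Goyal, Olver and Shepherd [5] proved a logarithmic cost gap between static and dynamic routing. Żotkiewicz and Ben-Ameur [6] proposed mixing two routings according to a demand's volume. Ben-Tal, El Housni and Goyal [7] analyzed threshold policies for robust covering problems, obtaining the ratio $O(N^{1/4})$ for an $N$-dimensional Euclidean ball. We borrow the threshold form from [6], [7], and the idea of averaging an optimal routing over the other demands from [2].

In this paper, we give matching upper and lower bounds for each light-tailed traffic law in the class above. In the Gaussian case, the exponent $1/3$ comes from the following balance. Suppose that a source sends traffic up to $t$ times its mean on one routing and the excess on another. The first part costs a factor $t$. A burst above the threshold has probability $e^{-\Theta(t^2)}$, and collisions of bursts then cost a factor of order $(\log L)/t^2$. We show that no rule based on a source's own volume improves on this balance in the worst case.

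Section II describes the model, and Section III defines the optimization problems. Section IV gives the algorithms, Section V proves the matching lower bounds, and Section VI works out a small example.

## II. Network and Traffic Model

We use the notation of [1]. There are $L$ directed links, and link $l$ has capacity $c_l$ and unit price $p_l\ge0$. Each of the $N$ demands has predetermined paths, with $R^i_{lk}=1$ if path $k$ of demand $i$ uses link $l$ and $R^i_{lk}=0$ otherwise. A vector $\alpha^i$ of split ratios puts the fraction $x_{il}=(R^i\alpha^i)_l$ of demand $i$ on link $l$. The price of a path is the sum of its link prices. An instance has *stretch* at most $\tau$ if no path of a demand costs more than $\tau$ times its cheapest path.

There are $Q$ scenarios, and the current one is known to everyone. We omit the scenario index. Within a scenario, the volumes $D^i\ge0$ are independent and have finite means $\mu_i>0$. We assume throughout:

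**(A)** The tail $\bar F(s)=\Pr(D>s)$ of each volume is log-concave on $[0,\infty)$, and $\bar F(0)\ge1/2$.

This includes exponential laws and Weibull laws of shape at least one. It also includes the *Gaussian case*

$$D^i=(d_i+\sigma_iW^i)_+,\qquad d_i\ge0,$$

where the $W^i$ are independent standard normal variables. This is the model of [1], truncated so that adaptive routing cannot cancel load with negative traffic. In this case we put $\kappa=\max\sigma_i/\mu_i$, over all demands and scenarios. Since $\mu_i\ge\sigma_i/\sqrt{2\pi}$, we always have $\kappa\le\sqrt{2\pi}$.

We need two standard consequences of log-concavity.

*Lemma 1:* Let $D$ satisfy (A) and have mean $\mu$. Then $\mathrm E[D^2]\le4\mu^2$. If $\theta\ge4\mu$ and $\pi=\bar F(\theta)$, then $\pi\le\mu/\theta\le1/4$ and

$$\bar F((1+s)\theta)\le\pi^{1+s/2},\qquad s\ge0. \tag{1}$$

*Proof:* Log-concavity gives $\bar F(0)\bar F(s+s')\le\bar F(s)\bar F(s')$. Integrating over $s,s'\ge0$ yields $\bar F(0)\mathrm E[D^2]/2\le\mu^2$. The bound on $\pi$ is Markov's inequality. Log-concavity also gives $\bar F((1+s)\theta)\bar F(0)^s\le\pi^{1+s}$, and (1) follows because $2\pi\le\sqrt\pi$. ∎

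## III. Stochastic Network Optimization with Transient Information

Fix $0<\epsilon\le1/16$. A *plan* consists of capacities and, for each scenario, a measurable rule for choosing the split ratios. The provisioning problem is

$$\begin{aligned}\min\quad&\sum_lp_lc_l\\ \text{s.t.}\quad&\Pr\Big(\bigcup_l\{Y_l>c_l\}\Big)\le\epsilon\quad\text{in every scenario},\end{aligned} \tag{2}$$

where $Y_l=\sum_ix_{il}D^i$. Table I lists three versions of (2), the first being the long-term problem of [1]. Their optimal values, understood as infima, satisfy $\mathrm{opt}_{\rm dyn}\le\mathrm{opt}_{\rm loc}\le\mathrm{opt}_{\rm stat}$. Randomness independent of the traffic, even if shared among sources, does not help, since one can fix its best outcome in each scenario.

TABLE I. Three Classes of Plans

| Class | $\alpha^i$ may depend on | Optimal value |
|---|---|---|
| Static | the scenario | $\mathrm{opt}_{\rm stat}$ |
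| Local | the scenario and $D^i$ | $\mathrm{opt}_{\rm loc}$ |
| Dynamic | the scenario and $D^1,\dots,D^N$ | $\mathrm{opt}_{\rm dyn}$ |

Let $\Lambda=\log(2L/\epsilon)$, with natural logarithms. Define $\rho$ as the smallest number that is at least 4 and satisfies

$$\Pr(D^i>\rho\mu_i)\le e^{-\Lambda/\rho} \tag{3}$$

for all demands and scenarios. We will show that $\rho$ is the order of the worst-case ratio $\mathrm{opt}_{\rm loc}/\mathrm{opt}_{\rm dyn}$.

## IV. Approximate Solutions to the Dynamic Problem

### *A. Threshold Routing*

For a parameter $t\ge4$, let $\theta_i=t\mu_i$ and $\pi_i=\Pr(D^i>\theta_i)$. We look for a base routing $\alpha^i$ and a burst routing $\beta^i$. A dynamic plan may simply fail whenever certain demands burst, so we include a variable $w_i$ that waives the burst routing of demand $i$:

$$\begin{aligned}\min\quad&\sum_lp_lc_l\\
\text{s.t.}\quad&\sum_i\mu_i(R^i\alpha^i)_l\le c_l,\quad\sum_i\pi_i\theta_i(R^i\beta^i)_l\le c_l,&&\forall l,\\
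&\theta_i(R^i\beta^i)_l\le c_l,&&\forall i,l,\\
&\sum_k\alpha^i_k=1,\quad\sum_k\beta^i_k=1-w_i,&&\forall i,\\
&\sum_i\pi_iw_i\le6\epsilon,\qquad\alpha,\beta,w\ge0.
\end{aligned} \tag{4}$$

Each scenario has its own $\alpha,\beta,w$ and its own copy of the constraints, while $c$ is shared. This is a linear program of polynomial size. Let $\mathrm{lp}(t)$ be its value.

Given an optimal solution, let $H=\{i:w_i>1/2\}$ in each scenario, and put $\hat\beta^i=\beta^i/(1-w_i)$ for $i\notin H$. In the *threshold plan*, a demand in $H$ sends all its traffic according to $\alpha^i$. Every other demand sends $\min(D^i,\theta_i)$ according to $\alpha^i$ and $(D^i-\theta_i)_+$ according to $\hat\beta^i$. This plan is local.

*Theorem 2:* Under (A), with $t=\rho$, the threshold plan with capacities $18\rho c_l$ is feasible for (2). Its cost is at most $36\rho\,\mathrm{opt}_{\rm dyn}$.

We first compare (4) with the dynamic problem.

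*Lemma 3:* For every $t\ge4$, $\mathrm{lp}(t)\le2\,\mathrm{opt}_{\rm dyn}$.

*Proof:* Take a feasible dynamic plan with capacities $\bar c$, and fix a scenario. Let $\gamma^i$ be its random split ratios and $G$ the event that no link overflows. We construct a solution of (4) with $c=2\bar c$.

By Lemma 1 and the Cauchy–Schwarz inequality, $\mathrm E[D^i\mathbf 1_{G^c}]\le2\mu_i\sqrt\epsilon\le\mu_i/2$. Hence

$$\alpha^i=\mathrm E[D^i\mathbf 1_G\gamma^i]\,/\,\mathrm E[D^i\mathbf 1_G]$$

satisfies $\sum_i\mu_i(R^i\alpha^i)_l\le2\mathrm E[Y_l\mathbf 1_G]\le2\bar c_l$.

Let $B_i=\{D^i>\theta_i\}$, and let $J$ contain the demands with $\pi_i=0$ or $\Pr(G^c\mid B_i)>1/2$. For $i\in J$, set $w_i=1$ and $\beta^i=0$. For $i\notin J$, set $w_i=0$ and

$$\beta^i=\mathrm E[\gamma^i\mid B_i\cap G].$$

On $B_i\cap G$ we have $\theta_i(R^i\gamma^i)_l\le\bar c_l$, so $\theta_i(R^i\beta^i)_l\le\bar c_l$. For $i\notin J$ we also have $\pi_i\le2\Pr(B_i\cap G)$, so

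$$\sum_i\pi_i\theta_i(R^i\beta^i)_l\le2\sum_i\mathrm E[D^i(R^i\gamma^i)_l\mathbf 1_G]\le2\bar c_l.$$

Finally, let $X=\sum_{i\in J}\mathbf 1_{B_i}$ and $s=\mathrm E[X]=\sum_i\pi_iw_i$. Independence gives $\mathrm{Var}[X]\le s$. Therefore

$$(1/2-\epsilon)s\le\mathrm{Cov}(X,\mathbf 1_{G^c})\le\sqrt{s\epsilon},$$

and $s\le(16/7)^2\epsilon\le6\epsilon$. ∎

*Proof of Theorem 2:* The cost bound follows from Lemma 3. For feasibility, fix a scenario. By (1), $\Pr(D^i>6\theta_i)\le\pi_i/32$. Since $\sum_{i\in H}\pi_i\le12\epsilon$,

$$\Pr(D^i>6\theta_i\text{ for some }i\in H)\le\epsilon/2. \tag{5}$$

Outside this event, the base routings put at most $6tc_l$ on every link $l$. This much holds for every $t\ge4$.

Now consider the burst traffic on link $l$. If $c_l=0$, there is none. Otherwise it equals $2c_l\sum_{i\notin H}u_iV_i$, where

$$u_i=\frac{\theta_i(R^i\hat\beta^i)_l}{2c_l},\qquad V_i=\frac{(D^i-\theta_i)_+}{\theta_i}.$$

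The constraints of (4) give $u_i\le1$ and $\sum_i\pi_iu_i\le1$. Put $\lambda=\Lambda/(4\rho)$. By (1) and (3), $\Pr(V_i>s)\le\pi_ie^{-2\lambda s}$. Thus

$$\mathrm E[e^{\lambda u_iV_i}]=1+\int_0^\infty\lambda u_ie^{\lambda u_is}\Pr(V_i>s)\,ds\le1+\pi_iu_i.$$

By independence and $\Lambda\ge2$,

$$\Pr\Big(\sum_iu_iV_i>6\rho\Big)\le e^{1-3\Lambda/2}\le\frac{\epsilon}{2L}.$$

Together with (5), this shows that with probability at least $1-\epsilon$ every link carries at most $6\rho c_l+12\rho c_l$. ∎

To evaluate $\rho$ in the Gaussian case, let $f$ be the standard normal survival function. The usual estimates [8, Section 7.1] give

$$f(x)\le e^{-x^2/2}\quad(x\ge0),\qquad f(x)\ge e^{-x^2}\quad(x\ge2). \tag{6}$$

Since $0\le d_i\le\mu_i$, the largest left side of (3) lies between $f(2\rho/\kappa)$ and $f(3\rho/(4\kappa))$. Hence

$$(\kappa^2\Lambda/4)^{1/3}\le\rho\le\max\{4,(4\kappa^2\Lambda)^{1/3}\}.$$

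For a Weibull law of fixed shape $k\ge1$, (3) gives $\rho=\Theta(\Lambda^{1/(k+1)})$.

### *B. Fixed Split Ratios*

The same linear program also produces static plans.

*Theorem 4:* In the Gaussian case,

$$\mathrm{opt}_{\rm stat}\le2(1+\kappa\sqrt{2\Lambda})\,\mathrm{opt}_{\rm dyn}.$$

If moreover $Q=1$ and the stretch is at most $\tau$, then

$$\mathrm{opt}_{\rm stat}\le(16t+2\tau)\,\mathrm{opt}_{\rm dyn},\qquad t=\max\{4,(\tau\kappa^2\Lambda)^{1/3}\}.$$

*Proof:* A $K$-Lipschitz function of independent standard normals exceeds its mean by more than $K\sqrt{2\Lambda}$ with probability at most $e^{-\Lambda}$ [9, Theorem 5.6]. For fixed $x_{il}$, the load has mean $y_l=\sum_i\mu_ix_{il}$ and Lipschitz constant at most $(\sum_i\sigma_i^2x_{il}^2)^{1/2}$. So, except with probability $\epsilon/(2L)$, it is at most

$$y_l+\kappa\sqrt{2\Lambda\,y_l\max_i\mu_ix_{il}}. \tag{7}$$

If every demand uses $\alpha^i$, then (7) is at most $(1+\kappa\sqrt{2\Lambda})c_l$. Lemma 3 gives the first claim.

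For the second, route the demands in $H$ by $\alpha^i$, and route the *entire* volume of every other demand by $\hat\beta^i$. Apply (5) to the first group and (7) to the second, in which $\mu_ix_{il}\le2c_l/t$. With $y_l$ denoting the mean load of the second group, the capacities

$$6tc_l+y_l+2\kappa\sqrt{\Lambda y_lc_l/t}$$

are feasible. The stretch bound and the first constraint of (4) imply $\sum_lp_ly_l\le\tau\,\mathrm{lp}(t)$. By the Cauchy–Schwarz inequality, the cost is at most

$$\big(6t+\tau+2\kappa\sqrt{\Lambda\tau/t}\big)\mathrm{lp}(t)\le(8t+\tau)\mathrm{lp}(t).$$

Lemma 3 completes the proof. ∎

## V. Matching Lower Bounds

All instances in this section have one scenario and identically distributed volumes. We describe a path by its priced links. These are joined by free connectors that are private to the demand. A connector never carries more than the priced link it adjoins, so it can be given the same capacity and then ignored.

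### *A. Two Tools*

The first tool describes what a dynamic plan can achieve.

*Lemma 5:* Let $b\ge3$ and $N=b2^k$ with $k\ge0$ an integer. There is a $b$-regular bipartite graph between $N$ demands and $N$ links with the following property. If $0\le v_i\le bc/8$ and $\sum_iv_i\le cN/2$, then the volumes $v_i$ can be divided among adjacent links so that each link receives at most $c$.

*Proof:* By [10], repeated 2-lifts of $K_{b,b}$ give a $b$-regular bipartite graph of this size whose biadjacency matrix $B$ has second singular value at most $2\sqrt{b-1}$. We use Tanner's argument [11]. For a nonempty set $A$ of demands with neighborhood $\Gamma(A)$,

$$b^2|A|^2\le|\Gamma(A)|\,\|B\mathbf 1_A\|^2\le|\Gamma(A)|\big(b^2|A|^2/N+4b|A|\big).$$

Thus $|\Gamma(A)|\ge\min\{N/2,\,b|A|/8\}$, and so $\sum_{i\in A}v_i\le c|\Gamma(A)|$. The max-flow min-cut theorem gives the assignment. ∎

The second tool shows that a local plan must prepare most links for all their users to burst together. Let $\pi=\Pr(D>t)>0$ for some $t>0$. Let $\mathcal E$ be a set of $n$ links, where each $l\in\mathcal E$ is available to a set $I_l$ of exactly $b$ demands. Define

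$$\Delta=\sum_{l,l'\in\mathcal E:\ I_l\cap I_{l'}\ne\emptyset}\pi^{-|I_l\cap I_{l'}|},$$

where the sum is over ordered pairs and includes $l=l'$.

*Lemma 6:* Suppose $\Delta\le n^2/(1600b^4)$. For a feasible local plan, let $u_l=\sum_i\mathrm E[x_{il}\mid D^i>t]$. If $\sum_{l\in\mathcal E}u_l\ge n/2$, then $\sum_{l\in\mathcal E}c_l\ge tn/8$.

*Proof:* Let $F_l$ be the event that all volumes in $I_l$ exceed $t$, and let $U_l=\sum_ix_{il}\in[0,b]$. Locality and independence give $\mathrm E[U_l\mid F_l]=u_l$. Link $l$ overflows on the event $O_l=F_l\cap\{U_l>c_l/t\}$.

Let $\mathcal A=\{l\in\mathcal E:c_l/t\le u_l-1/4\}$. Since $u_l\le c_l/t+b\Pr(O_l\mid F_l)$, each $l\in\mathcal A$ has $\Pr(O_l)\ge\pi^b/(4b)$. Put $X=\sum_{l\in\mathcal A}\mathbf 1_{O_l}$. The events $O_l$ and $O_{l'}$ are independent if $I_l\cap I_{l'}=\emptyset$. Otherwise their intersection has probability at most $\pi^{2b-|I_l\cap I_{l'}|}$. Hence $\mathrm{Var}[X]\le\pi^{2b}\Delta$.

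If $\mathcal A\ne\emptyset$, feasibility and Chebyshev's inequality give

$$15/16\le\Pr(X=0)\le16b^2\Delta/|\mathcal A|^2.$$

So $|\mathcal A|\le5b\sqrt\Delta\le n/(8b)$, and

$$\sum_{l\in\mathcal E}\frac{c_l}t\ge\sum_{l\in\mathcal E\setminus\mathcal A}\Big(u_l-\frac14\Big)\ge\frac n2-b|\mathcal A|-\frac n4\ge\frac n8.\qquad∎$$

### *B. Local Plans*

*Theorem 7:* Take any law satisfying (A) and any $L\ge\epsilon^{-2}$, and define $\rho$ by (3). There is an instance with $L$ links, one scenario, one destination and volumes of this law such that

$$\mathrm{opt}_{\rm loc}\ge\frac{\rho}{10400}\,\mathrm{opt}_{\rm dyn}>0.$$

Each demand has at most $1+\rho/40$ paths.

*Proof:* Unused links may be added freely. If $\rho<200$, one demand on one link suffices. Otherwise, scale the mean to 1 and put

$$m=\lfloor\rho/40\rfloor\ge\max\{5,\rho/50\},\qquad\pi=\bar F(m).$$

By the minimality of $\rho$, $\pi\ge\bar F(\rho/2)>e^{-2\Lambda/\rho}$. Since $e^\Lambda\le L^2$, we obtain

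$$\pi^{-m}\le L^{1/10},\qquad5\le m\le1/\pi\le L^{1/50}. \tag{8}$$

Choose $N=m2^k$ in $(L/(4m),L/(2m)]$, so that $N\ge L^{0.96}$. Take $N$ demands and $N$ ordinary links of price 1, adjacent as in Lemma 5 with $b=m$. Add a bypass link $0$ of price $1/\pi$, available to all demands. Each path consists of a connector and one of these links, which ends at the destination. The total number of links is $N(m+2)+1\le L$. Every path has positive price, so $\mathrm{opt}_{\rm dyn}>0$ by Lemma 3.

*Dynamic cost.* Give each ordinary link capacity 24 and the bypass capacity $2N\pi$. The cost is $26N$. By Lemma 5, the ordinary links can carry the volumes $\min(D^i,3m)$ whenever $\sum_iD^i\le12N$. As $\mathrm{Var}[D^i]\le3$, this fails with probability at most $1/N$.

The bypass carries the remainders $X_i=(D^i-3m)_+$. By (1), $\Pr(X_i>ms)\le\pi^22^{-s}$. Using $m\pi\le1$, we get $\mathrm E[X_i]\le3\pi/2$ and $\mathrm E[X_i^2]\le5$. By Chebyshev's inequality, the bypass overflows with probability at most $20/(N\pi^2)$. By (8), the total failure probability is at most $21L^{-0.92}\le L^{-1/2}\le\epsilon$.

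*Local cost.* Take a feasible local plan. Suppose first that $\sum_i\mathrm E[x_{i0}\mid D^i>m]\ge N/2$. Then $U=\sum_ix_{i0}\mathbf 1_{\{D^i>m\}}$ is a sum of independent variables in $[0,1]$ with mean at least $N\pi/2$. Chebyshev's inequality gives $\Pr(U\le N\pi/4)\le8/(N\pi)<1/2$. Since $Y_0\ge mU$, we need $c_0\ge mN\pi/4$, which costs at least $mN/4$.

Otherwise, apply Lemma 6 to the ordinary links with $t=b=m$. Its hypothesis holds because $\Delta\le Nm^2\pi^{-m}$ and, by (8),

$$1600m^6\pi^{-m}\le1600L^{0.22}\le N.$$

The cost is then at least $mN/8$. In both cases, the ratio is at least $m/208\ge\rho/10400$. ∎

### *C. Static Plans*

*Theorem 8:* Fix $\epsilon\le1/16$. For all sufficiently large $L$ and all $1\le\tau\le\sqrt{\log L}$, there is a single-scenario instance with $L$ links, stretch at most $\tau$ and volumes $(1+W^i)_+$ such that

$$\mathrm{opt}_{\rm stat}/\mathrm{opt}_{\rm dyn}=\Omega\big((\tau\log L)^{1/3}\big).$$

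The number of available paths in this instance is not polynomially bounded.

*Proof:* Let $r$ be the largest power of two not exceeding $\min\{\tau,\sqrt{(\log L)/128}\}$. Let $m$ be the largest power of two with $2m^3r^2\le\log L$. Then $m\ge4$. Put

$$T=mr,\qquad b=mr^2\le T^2,\qquad\pi=\Pr(D>m)\ge e^{-m^2}.$$

We have $r\ge\tau/23$ and $T^3>r(\log L)/16$. Thus $T$ is large, and it suffices to prove a ratio $\Omega(T)$. Let the number $N$ of demands be the power of two in $[e^{2T^2},2e^{2T^2})$. Each demand may use two kinds of paths.

- *Forest.* Divide the demands into groups of $r$, and make each group the leaves of a complete binary tree. A node of height $j$ is a link of price $2^{j/2}$. It forms by itself a path for each of the $2^j$ demands below it.
- *Chain.* There are $M=\lceil\pi^{-b}\rceil$ stages in series, each with $N$ links of price $r/M$. Each stage is the graph of Lemma 5 with the demands permuted. A path takes any one adjacent link in every stage.

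All path prices lie in $[1,r]$. Giving each demand a private node between consecutive stages, the number of links including connectors is at most $7bMN\le e^{2m^3r^2}\le L$.

Choose the permutations independently and uniformly, and consider $\Delta$ for the $n=MN$ chain links. Pairs within a stage contribute at most $MNb^2\pi^{-b}\le n^2b^2/N$. For links in different stages, $\Pr(|I_l\cap I_{l'}|=j)\le(b^2/N)^j$. Since $\pi N\ge e^{T^2}\ge4800b^6$,

$$\mathrm E[\Delta]\le\frac{n^2b^2}N+n^2\sum_{j\ge1}\Big(\frac{b^2}{\pi N}\Big)^j\le\frac{3n^2b^2}{\pi N}\le\frac{n^2}{1600b^4}.$$

Fix permutations for which $\Delta$ satisfies this bound.

*Dynamic cost.* Give the forest links capacity 2 and the chain links capacity $24/r$. The cost is at most $2N\sum_{j\ge0}2^{-j/2}+24N\le31N$.

Working upward from the leaves, let each forest link take as much as it can of the unserved traffic below it. We bound the leftover by exponential moments, in the spirit of the stash analysis in [12]. A link offered the amount $Z$ leaves $(Z-2)_+$, and

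$$\mathrm E[e^{(Z-2)_+}]\le1+e^{-2}\mathrm E[e^Z].$$

At a leaf, $\mathrm E[e^Z]\le1+e^{3/2}<e^2$. At an inner node, $Z$ is the sum of two independent leftovers. By induction, every leftover has exponential moment at most 2. The total left at the $N/r$ roots therefore exceeds $N/r$ with probability at most $(2/e)^{N/r}$.

By (6), some volume exceeds $3T$ with probability at most $Nf(3T-1)\le2e^{-T^2}$. These two probabilities sum to at most $\epsilon$. When neither event occurs, Lemma 5 with $c=24/r$ assigns the leftovers in each stage. For each demand, the product of its stage distributions gives split ratios on its chain paths. So the plan is feasible.

*Static cost.* Take a feasible static plan and put $u_l=\sum_ix_{il}$. If the demands send on average at least half of their traffic through the chain, Lemma 6 applies with $t=m$. The cost is then at least $(r/M)\,mn/8=TN/8$.

Otherwise, the sum of $u_l$ over the forest is at least $N/2$. The load on a link of height $j$ is at least $\sum_ix_{il}W^i$, a centered Gaussian with standard deviation at least $u_l2^{-j/2}$. Call the link *deficient* if $c_l<Tu_l2^{-j/2}$. Such a link overflows with probability at least $f(T)\ge e^{-T^2}$.

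Loads at the same height are independent, so each height has at most $e^{T^2}$ deficient links. Together, the deficient links contribute at most $2re^{T^2}\le N/4$ to $\sum_lu_l$. Every other forest link has $p_lc_l\ge Tu_l$, so the cost is at least $TN/4$. In both cases, the ratio is at least $T/248$. ∎

Two variations of this construction are worth recording. First, the bound $\Omega(\sqrt{\log L})$ needs only $O(\log\log L)$ paths per demand. Take $r=T$ to be a large power of two, choose $N$ as above, and replace the chain by one shared link of price $T$. Then $\log L=\Theta(T^2)$. The dynamic plan needs capacity $N/T$ on the shared link. A static plan needs at least $u_l$, because the load reaches $u_l$ with probability at least $1/2$. The forest argument is unchanged.

Second, the bound $\Omega((\log L)^{1/3})$ for local plans persists when all paths have the same price. Take $r=1$ and delete the forest. The chain, at cost $24N$, dynamically serves all volumes with $\max_iD^i\le3T$ and $\sum_iD^i\le12N$, an event of probability at least $1-\epsilon$. By Lemma 6, every feasible local plan costs at least $TN/8$.

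## VI. Numerical Example

The constants in our theorems are too large to predict savings at backbone scale. A direct calculation with a hand-picked threshold shows that the mechanism can nevertheless matter there.

Take 100 demands with volumes $(1+W^i)_+$ and let $\epsilon=0.01$. Each demand has a private link of price 1 and may also use one shared link of price 5. Counting only these 101 links, the cone program of [1] reserves $f^{-1}(0.01/101)\approx3.72$ standard deviations on each link. By convexity it has a symmetric optimum, and the cost of a symmetric solution is linear in the shared fraction. The two extremes cost about $100\times4.72=472$ and $5\times137.2=686$, so its value is about 472.

Now give each private link capacity 2 and send the excess $(W^i-1)_+$ to the shared link. No private link can overflow. Since

$$\mathrm E[e^{(W-1)_+}]=1-f(1)+\tfrac12e^{-1/2}<e^{0.1351},$$

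a shared capacity of 18.2 is exceeded with probability at most $e^{13.51-18.2}<0.01$. This local plan costs 291, about 38% less.

Our upper bounds rely on light tails, on independence within a scenario, and on sources that can meter their own rates without delay. A natural next step is to allow a few round trips of congestion feedback and to find how quickly the remaining factor $(\log L)^{1/3}$ decreases.
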